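# Why Does Preserving Every Bayes Risk Preserve the Posterior?

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen representation is often compressed before the downstream loss is known. The posterior-quotient theorem of Xiang and Zhou [2026] says what must survive: the label posterior is the coarsest label-sufficient statistic, it preserves every finite-action Bayes risk, and it can be recovered from any statistic that preserves those risks. Their proof of the last assertion is an appeal to Blackwell sufficiency. We prove the whole theorem directly. The last assertion follows by asking a predictor to report the posterior on a grid of mesh $1/n$ under quadratic loss. Equality of Bayes risks makes the mean squared errors summable, so the reports converge almost surely to the posterior. This step needs no separation theorem, randomization kernel, optimal decision rule, or conditioning on the compressed statistic, and it holds on arbitrary measurable spaces.

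## 1 Introduction

When features $X$ are replaced by a statistic $T=t(X)$, there are two natural ways to say that nothing about a label $Y$ has been lost. One is that the conditional law of $Y$ is unchanged. The other is that every decision problem about $Y$ can be solved as well as before. The first property easily implies the second. How much theory does the reverse implication require?

This implication is the substantial part of the main identifiability result of Xiang and Zhou [2026, Theorem 1]. They obtain it by invoking the deterministic case of Blackwell's theory [Blackwell, 1953]. The obstacle to a direct proof is that the hypothesis covers only *finite* action spaces. A strictly proper score would reveal the posterior at once, but it has a continuum of actions, so the hypothesis does not apply to it.

Our starting point is that the hypothesis already supplies predictors based on $T$. For a suitable finite-action loss, any good predictor is close to the posterior. We therefore never need to find the best predictor based on $T$, or compute its risk. We take the predictors supplied and pass to their limit.

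The paper makes two contributions. First, it gives a complete proof of the posterior-quotient theorem whose converse consists of completing a square, rounding, and summing $1/n^2$. Second, it shows that the same losses give an error bound for imperfect probes and recover the two-action form of the converse, and that no finite list of finite-action losses could replace them. The theorem and the quadratic score are classical; the contribution is the argument. Section 4 compares it with the earlier routes.

## 2 The posterior quotient from finite decisions

Let $X$ take values in a measurable space $\mathcal X$, and let $Y\in[K]:=\{1,\dots,K\}$. Fix a measurable version $\eta:\mathcal X\to\Delta^{K-1}$ of the posterior,

$$\eta_y(X)=P(Y=y\mid X).$$

A statistic is a measurable function $T=t(X)$ with values in any measurable space. It is *label-sufficient* if $Y\perp X\mid T$. Since $T$ is a function of $X$, this means

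$$P(Y=y\mid X)=P(Y=y\mid T)\quad\text{a.s., for every }y.$$

Write $T_1\preceq T_2$ if $T_1=g(T_2)$ almost surely for a measurable $g$. All generated $\sigma$-fields are augmented by the null sets. For a nonempty finite set $\mathcal A$ and a loss $\ell:\mathcal A\times[K]\to\mathbb R$, which is automatically bounded, the Bayes risk of $T$ is

$$R_\ell(T):=\inf_b\ \mathbb E\,\ell(b(T),Y),$$

where $b$ ranges over measurable maps into $\mathcal A$.

**Theorem 1 (Posterior quotient; Xiang and Zhou, 2026, Theorem 1).**

1. *A statistic $T$ is label-sufficient if and only if $\eta(X)\preceq T$. In particular, $Y\perp X\mid\eta(X)$.*
2. *Modulo null sets, $\sigma(\eta(X))=\bigcap_{T:\,Y\perp X\mid T}\sigma(T)$.*
3. *Every finite-action loss satisfies $R_\ell(\eta(X))=R_\ell(X)$.*
4. *If $R_\ell(T)=R_\ell(X)$ for every finite-action loss, then $\eta(X)\preceq T$.*

This contains every assertion of the original theorem and drops its assumption that $\mathcal X$ is standard Borel. Parts 1–3 follow from the definitions, essentially as in the original proof. For part 4 we use the *grid losses*

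$$\mathcal A_n:=\{0,\tfrac1n,\dots,1\}^K,\qquad \ell_n(a,y):=\|a\|^2-2a_y,$$

where $\|\cdot\|$ is the Euclidean norm. Up to an additive constant, $\ell_n$ is the score of Brier [1950] restricted to a grid.

The risk of a rule under $\ell_n$ is its mean squared distance from $\eta(X)$, minus a constant. An observer of $X$ can make that distance smaller than $K/n^2$ by rounding. By hypothesis, an observer of $T$ can meet the same bound. These errors are summable, so $\eta(X)$ is an almost sure limit of functions of $T$. The full proof is in Appendix A.2.

For completeness, we also record the companion statement that labels determine nothing finer. Call a pair of statistics $(S,B)$ *label-valid* if $S$ is label-sufficient.

**Theorem 2 (Non-identifiability; Xiang and Zhou, 2026, Theorem 2).** *Suppose the statistic $\phi(X)$ is not $\sigma(\eta(X))$-measurable. Let $\theta(S,B)$ equal $1$ if $\phi(X)$ is $\sigma(S)$-measurable and $0$ otherwise. Any procedure $\widehat\theta$ that sees only $P_{X,Y}$, or an i.i.d. sample from it, has $P\{\widehat\theta\ne\theta(S,B)\}\ge 1/2$ for some label-valid pair.*

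## 3 What the grid losses certify

The proof of part 4 does not use optimality of the rules. It therefore also gives information about a single probe, however that probe was obtained.

**Proposition 3 (Approximate decoding).** *Let $b$ be a measurable map into $\mathcal A_n$ with $\mathbb E\,\ell_n(b(T),Y)\le R_{\ell_n}(X)+\varepsilon$. Then*

$$\mathbb E\|b(T)-\eta(X)\|^2\le\varepsilon+\frac{K}{4n^2}.$$

The grids have many actions, but their Bayes risks are determined by two-action problems. For $k\in[K]$ and $c\in(0,1)$, define the threshold loss

$$h_{k,c}(d,y):=d\,\bigl(c-\mathbf 1\{y=k\}\bigr),\qquad d\in\{0,1\}.$$

**Proposition 4 (Two actions suffice).** *With $c_j=(2j-1)/(2n)$, every statistic $T$ satisfies*

$$R_{\ell_n}(T)=\frac2n\sum_{k=1}^K\sum_{j=1}^nR_{h_{k,c_j}}(T).$$

*Consequently, part 4 of Theorem 1 holds even if equality of risks is assumed only for threshold losses with rational $c$.*

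This identity is a discrete form of the mixture representation of the quadratic score [Schervish, 1989]. Thus a countable family of losses is enough. A finite family is not enough in general, so the proof cannot stop at one grid chosen independently of $T$.

**Proposition 5 (Finitely many losses do not suffice).** *Suppose the law of $\eta(X)$ is not concentrated on a finite set. For every finite list of finite-action losses, some statistic preserves all their Bayes risks and is not label-sufficient.*

None of these propositions is used to prove Theorem 1.

## 4 Discussion

We know three other routes to part 4.

**Randomization.** Blackwell's theorem turns equality of risks into a Markov kernel that simulates $X$ from $T$. A further argument turns that kernel into sufficiency. For finite sample spaces, de Heide [2026] writes out both steps, using a separating hyperplane, two applications of data processing, and the chain rule for relative entropy. General sample spaces require the general randomization theorem.

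**Thresholds.** The shortest alternative we know adapts the Neyman–Pearson reasoning behind the characterization of sufficiency by tests [Pfanzagl, 1974]. One introduces a second posterior $q_k=P(Y=k\mid T)$ and identifies the Bayes rules for $h_{k,c}$ under both $X$ and $T$. Equality of their risks forces $P\{q_k\le c<\eta_k(X)\}=0$. A union over rational $c$ gives $\eta_k(X)\le q_k$, and equality of means finishes the argument.

**Strictly proper scores.** One first extends the hypothesis to a continuum of actions by approximation. One then identifies both optimal reports, writes the risk gap as an expected divergence between the two posteriors [van Rooyen and Williamson, 2015], and uses strict propriety. This route is the closest to ours.

Each route analyzes the experiment generated by $T$ and then examines when an inequality is an equality. Our proof of part 4 omits both steps. It forms no conditional law given $T$, identifies no Bayes rule, and stays within finite action spaces. The statistic enters through one use of the hypothesis, and the decoder is exhibited as a limit of its probes. The only limit theorem needed is monotone convergence.

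The saving over randomization is large. The other two routes are already elementary, and the saving over them is in the number of objects and steps. The grids are a device for the proof, and we make no claim that they give an efficient finite-sample audit.

## 5 Related work

The link between sufficiency and decision problems goes back to the comparison of experiments and the characterization of essentially complete classes [Blackwell, 1951, 1953, Bahadur, 1954, 1955, Pfanzagl, 1974]. Approximating a decision problem by finite ones is a standard device in that literature [Torgersen, 1991]. For the role of the posterior in feature extraction for classification, see Devroye et al. [1996, Chapter 32].

On the representation side, van Rooyen and Williamson [2015] note that one loss whose regret separates distributions is enough to test sufficiency. Györfi et al. [2023] characterize the transformations that are lossless for every loss. Sevetlidis [2026a,b] studies the quotient attached to a single loss and expresses the log-loss gap as a conditional mutual information. These treatments allow infinite action spaces. We take from this tradition the idea of eliciting the posterior with a proper score. We have not seen the argument of Appendix A.2 written down for the finite-action converse, although each of its ingredients is standard.

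## 6 Conclusion

A statistic that preserves every finite-action Bayes risk can report the posterior as accurately as the full representation can, on every finite grid. Those reports converge to the posterior. This observation replaces the appeal to Blackwell's theory and makes the posterior-quotient theorem self-contained.

## A Proofs

### A.1 Scope and conventions

The proofs use only basic properties of conditional expectation and monotone convergence. No result from the references is assumed. The linear second-order results of Xiang and Zhou [2026, Theorems 3–5] concern a separate model and are not treated here.

To show $\eta(X)\preceq T$, it is enough to find a measurable $\mathbb R^K$-valued $g$ with $\eta(X)=g(T)$ almost surely. Wherever $g$ leaves the simplex, it can be replaced by a fixed point of the simplex.

### A.2 Proof of Theorem 1

*Proof.* **Part 1.** If $T$ is label-sufficient, each $\eta_y(X)=P(Y=y\mid T)$ is almost surely a measurable function of $T$. Conversely, if $\eta(X)\preceq T$, the tower property gives

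$$P(Y=y\mid T)=\mathbb E[\eta_y(X)\mid T]=\eta_y(X).$$

**Part 2.** By part 1, every $\sigma$-field in the intersection contains $\sigma(\eta(X))$, and $\sigma(\eta(X))$ is one of them.

**Part 3.** For any rule $a$, conditioning on $X$ gives

$$\mathbb E\,\ell(a(X),Y)=\mathbb E\sum_y\eta_y(X)\,\ell(a(X),y).\tag{1}$$

Order $\mathcal A$, and let $b(p)$ be the first action minimizing $\sum_yp_y\,\ell(\cdot,y)$. The map $b$ is measurable, being defined by finitely many linear inequalities. The rule $b(\eta(X))$ minimizes the right-hand integrand of (1) pointwise, so $R_\ell(\eta(X))=R_\ell(X)$.

**Part 4.** For $\ell_n(a,y)=\|a\|^2-2a_y$ on $\mathcal A_n=\{0,\frac1n,\dots,1\}^K$, completing the square in (1) gives

$$\mathbb E\,\ell_n(a(X),Y)=\mathbb E\|a(X)-\eta(X)\|^2-\mathbb E\|\eta(X)\|^2.\tag{2}$$

This applies in particular to $a=b\circ t$, and the last term does not depend on the rule. Hence, with both infima over $\mathcal A_n$-valued rules,

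$$\inf_b\mathbb E\|b(T)-\eta(X)\|^2=\inf_a\mathbb E\|a(X)-\eta(X)\|^2\le\frac{K}{4n^2}.\tag{3}$$

The equality is the hypothesis. The inequality comes from rounding each coordinate of $\eta(X)$ to the nearest multiple of $1/n$, with ties rounded down.

Choose $b_n$ with $\mathbb E\|b_n(T)-\eta(X)\|^2\le K/n^2$. Then

$$\mathbb E\sum_{n\ge1}\|b_n(T)-\eta(X)\|^2\le\sum_{n\ge1}\frac K{n^2}<\infty.$$

The series inside the expectation is almost surely finite, so its terms tend to zero. Thus $\eta(X)=g(T)$ almost surely for the measurable map $g:=\limsup_n b_n$, taken coordinatewise. □

### A.3 Proof of Theorem 2

*Proof.* This is the two-point argument of Xiang and Zhou [2026]. The pairs $(\eta(X),X)$ and $(X,0)$ are label-valid by Theorem 1, and their values of $\theta$ are $0$ and $1$. The law of $\widehat\theta$ does not depend on the pair. Since $P\{\widehat\theta\ne0\}+P\{\widehat\theta\ne1\}\ge1$, one of the two error probabilities is at least $1/2$. □

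### A.4 Proof of Proposition 3

*Proof.* By (2) and the assumed risk bound,

$$\mathbb E\|b(T)-\eta(X)\|^2\le\varepsilon+\inf_a\mathbb E\|a(X)-\eta(X)\|^2.$$

The rounding inequality in (3), which uses no assumption on $T$, bounds the infimum by $K/(4n^2)$. □

### A.5 Proof of Proposition 4

*Proof.* Given bits $d_{kj}$ for $k\in[K]$ and $j\in[n]$, define $a\in\mathcal A_n$ by $a_k=\frac1n\sum_jd_{kj}$. Any $m$ distinct positive odd integers sum to at least $m^2$, with equality for the first $m$. Therefore

$$\frac2n\sum_{k,j}h_{k,c_j}(d_{kj},y)=\frac1{n^2}\sum_{k,j}(2j-1)\,d_{kj}-2a_y\ \ge\ \ell_n(a,y).$$

Every $a\in\mathcal A_n$ arises with equality, by taking $d_{kj}=\mathbf 1\{j\le na_k\}$. Let the bits be measurable functions of $T$, take expectations, and take the infimum. The bits can be chosen separately, which gives the stated identity.

The last assertion follows because the proof of part 4 uses only the losses $\ell_n$. □

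### A.6 Proof of Proposition 5

*Proof.* Let $b^{(1)},\dots,b^{(m)}$ be the optimal rules constructed in part 3 for the listed losses, and set

$$T=\bigl(b^{(1)}(\eta(X)),\dots,b^{(m)}(\eta(X))\bigr).$$

Each listed Bayes risk is attained by reading one coordinate of $T$. Since $T$ takes finitely many values, $\eta(X)$ is not almost surely a function of $T$. By part 1, $T$ is not label-sufficient. □
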